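# A Short Convergence Proof for Noisy Riemannian Gradient Descent with Application to the Theorem of Chen, Xu and Li

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that Riemannian gradient descent approaches the leading eigenspace of a symmetric matrix at a linear rate under adversarial noise. The proof is a single induction in which two second-order terms cancel. It needs no auxiliary lemma and covers every step size below $2/(\lambda_1-\lambda_d)$ in every dimension. Our target is the main theorem of Chen, Xu and Li (2023), which turns out to be false as printed. We prove it, with its original constants, for exactly those values of the eigengap and the initial angle for which it is true, and give counterexamples for all other values. For distant initial points we prove a corrected rate and show that the correction factor is best possible.

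**Keywords:** Eigenvector computation, Riemannian gradient descent, adversarial noise

## 1. Introduction

Principal component analysis often has to be carried out with inexact matrix-vector products. Let $A\in\mathbb{R}^{d\times d}$ be a covariance matrix with eigenvalues $\lambda_1=\dots=\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_d\ge0$ and eigengap $\Delta_k=\lambda_k-\lambda_{k+1}$. From a unit vector $w_0$, noisy Riemannian gradient descent (NRGD) with step size $\eta>0$ computes

$$w'_{t+1}=w_t+\eta P_t(Aw_t+\varepsilon_t),\qquad w_{t+1}=w'_{t+1}/\|w'_{t+1}\|,\tag{1}$$

where $P_t=I-w_tw_t^\top$ and the errors $\varepsilon_t$ may be chosen by an adversary. Progress is measured by $\psi_t=-\log\cos^2\theta_t$, where $\theta_t$ is the angle between $w_t$ and the leading eigenspace.

The main theorem of Chen et al. (2023, Theorem 1), which we call the *CXL statement*, asserts that $\psi_t$ contracts by a factor $1-r$ per step down to a noise floor, with $r=\eta\Delta_k/(2+2\eta\Delta_k)$. It assumes a three-part condition that couples the step size, the noise level and the eigengap. This paper addresses the following question:

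*Does the robustness of NRGD follow from one elementary estimate, without a gap-dependent step size?*

It does. However, the CXL statement cannot be proved in its full printed generality, because it fails for distant initial points and for matrices of large scale. Our **contributions** are the following:

1. We prove a robust convergence theorem for NRGD in about half a page (Theorem 1). It has one condition on the step size and one on the noise. It allows $\eta=1/\lambda_1$ in every dimension, which Chen et al. (2023) allow only for $d=2$.
2. We deduce the CXL statement, with unchanged hypotheses and constants, whenever $\Delta_k\le32$ and $0<\psi_0\le\psi_*\approx3.92$ (Corollary 2). The restriction on $\Delta_k$ is unnecessary if $\eta\lambda_1\le1$. The restriction on $\psi_0$ is unnecessary if $r$ is multiplied by $4\sin^2\theta_0/\psi_0$.
3. We show that the thresholds $32$ and $\psi_*$ and the factor $4\sin^2\theta_0/\psi_0$ are all exact (Proposition 3).

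**Organization.** Earlier analyses are discussed in Section 2. Section 3 states the convergence theorem and explains its proof. Section 4 applies it to the CXL statement, and Section 5 concludes. Complete proofs are in the appendix.

## 2. Related Works

Hardt and Price (2014) analyzed the power method under adversarial noise by tracking $\tan\theta_t$. We borrow their induction scheme: noise that is small relative to $\Delta_k\cos\theta_0$ keeps the angle under control, so the same one-step bound can be applied again.

For exact gradients, Ding et al. (2020) obtained an iteration count linear in the inverse gap through a reduction to two dimensions. Xu and Li (2021a) obtained such a count by writing the iterates as products of shifted matrices. Chen et al. (2023) explain why both arguments are hard to carry over to noisy updates. Lu et al. (2026) treat the noiseless method on both sides of the stability threshold $2/(\lambda_1-\lambda_d)$, and the instability in our second counterexample is this known phenomenon. For quantized gradients, Alimisis et al. (2021) analyze a geodesic version of the method by first establishing weak-quasi-convexity, quadratic growth and smoothness.

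Our argument is closest to those of Xu (2018) and Xu and Li (2021b) for shift-and-invert gradient descent. The potential $\psi$, which Chen et al. (2023) also use, comes from that line of work. So, as we recall them, do the ideas of bounding the overlap and the normalization separately and of comparing $\sin^2\theta$ with $\psi/(1+\psi)$. What we add is the cancellation described in Section 3.2, which replaces the separate estimates of the optimality gap and the gradient norm.

Table 1 summarizes the comparison. The version of Chen et al. (2023) available to us omits its appendix, so we compare with its statements and do not try to locate the faulty step.

Table 1: Analyses of Riemannian gradient descent for the leading eigenvector.

| Reference | Noise | Dimension | Step size |
|---|---|---|---|
| Xu and Li (2021a) | none | any | $\eta\le1/(\lambda_1-\lambda_d)$ |
| Alimisis et al. (2021) | quantization | any | $\eta\le\cos\theta_0/(2\lambda_1)$ |
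| Chen et al. (2023), Theorem 1 | adversarial | any | $\eta=\mathcal O(\Delta_k)$ |
| Chen et al. (2023), Theorem 2 | adversarial | $2$ | $\eta\le1/\lambda_1$ |
| Theorem 1 below | adversarial | any | $\eta<2/(\lambda_1-\lambda_d)$ |

## 3. Noisy Riemannian Gradient Descent with a Gap-Independent Step Size

### 3.1. Notations and notions

Norms are Euclidean. Let $u_1,\dots,u_d$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$, and let $U_k=(u_1,\dots,u_k)$. The angle $\theta_t\in[0,\pi/2]$ is defined by $\cos\theta_t=\|U_k^\top w_t\|$, so that

$$\psi_t=-2\log\cos\theta_t,\qquad \sin^2\theta_t=1-e^{-\psi_t},\qquad \frac{\psi_t}{1+\psi_t}\le\sin^2\theta_t\le\psi_t.\tag{2}$$

The step in Eq. (1) is orthogonal to $w_t$. Hence $\|w'_{t+1}\|\ge1$, and the iteration is always defined.

We assume $0<\theta_0<\pi/2$ throughout. If $\theta_0=0$, the noise bounds below force $\varepsilon_t=0$, and $\psi_t=0$ for all $t$.

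The argument is written in terms of

$$G=\eta(\lambda_1I-A),\qquad g_i=\eta(\lambda_1-\lambda_i),\qquad \kappa=\min_{i>k}\,g_i(2-g_i).$$

The matrix $G$ has eigenvalues $g_i\ge0$, and its kernel is the leading eigenspace. If $\eta<2/(\lambda_1-\lambda_d)$, then every $g_i$ is less than $2$, and $0<\kappa\le1$.

### 3.2. Convergence argument

**Theorem 1** *Let $0<\eta<2/(\lambda_1-\lambda_d)$ and $\beta\in(0,1)$. Suppose that the errors in Eq. (1) satisfy*

$$\eta\|\varepsilon_t\|\le\frac{\beta\kappa}{16}\sin\theta_0\cos\theta_0\qquad\text{for all }t.\tag{3}$$

*Then, with $R=\kappa\sin^2\theta_0/\psi_0$, we have for all $t\ge0$*

$$\psi_{t+1}<\psi_0\qquad\text{and}\qquad\psi_t\le\Big((1-R)^t+\frac\beta2\Big)\psi_0.$$

The idea is visible in a noiseless step from $w=w_t$. Put $m=w^\top Gw$. Before normalization, the step multiplies the leading component of $w$ by $1+m$, and it changes the squared length to $1+\|Gw\|^2-m^2$. Therefore

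$$\psi_{t+1}-\psi_t=\log\big(1+\|Gw\|^2-m^2\big)-2\log(1+m)\le\big(\|Gw\|^2-m^2\big)-\big(2m-m^2\big).$$

The terms $m^2$ cancel. What remains is the quadratic form $-w^\top(2G-G^2)w$, which is at most $-\kappa\sin^2\theta_t$. Appendix A carries the noise through the same computation. We add three remarks.

1. The quadratic form weighs the gain $2g_i$ against the loss $g_i^2$ within each eigendirection. Estimating them separately would weigh the smallest gain $2\eta\Delta_k$ against the largest loss $\eta^2(\lambda_1-\lambda_d)^2$, and would force $\eta=\mathcal O(\Delta_k)$.
2. If $\eta\le1/\lambda_1$, then $\kappa\ge\eta\Delta_k$. So noise of norm at most $\beta\Delta_k\sin\theta_0\cos\theta_0/16$ is allowed, and $\psi_t\le\beta\psi_0$ once $t\ge(1+\psi_0)\log(2/\beta)/(\eta\Delta_k)$.
3. The scale $\Delta_k\sin\theta_0\cos\theta_0$ for the noise cannot be exceeded. It equals $\|P_0Aw_0\|$ for $w_0=\cos\theta_0\,u_1+\sin\theta_0\,u_{k+1}$, and the errors $\varepsilon_t=-P_0Aw_0$ freeze the iteration.

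## 4. Application to the Theorem of Chen, Xu and Li

### 4.1. The printed statement and its proof

The CXL statement has parameters $\rho,\gamma>0$ and $\beta\in(0,1)$. Its hypotheses are

$$\cos\theta_0>\gamma,\qquad\|\varepsilon_t\|\le\rho\sin\theta_0\quad\text{for all }t,\tag{4}$$

$$\eta<\min\left\{\frac{\gamma}{2\rho},\ \frac{\Delta_k}{16\lambda_1(1+\eta\Delta_k)},\ \frac{\Delta_k}{\rho^2(8+8\eta\Delta_k)}\frac{\beta}{1+\psi_0}-\frac{1+\psi_0}{\gamma\rho-2\eta\rho^2}\right\}.\tag{5}$$

Its conclusion is that, for all $t\ge0$,

$$\psi_{t+1}<\psi_0\quad\text{and}\quad\psi_{t+1}\le\Big((1-r)^t+\frac\beta2\Big)\psi_0,\qquad r=\frac{\eta\Delta_k}{2+2\eta\Delta_k}.\tag{6}$$

Let $\psi_*\approx3.92$ be the positive solution of $x=4(1-e^{-x})$. Since $(1-e^{-x})/x$ is decreasing, $\psi_0\le\psi_*$ is equivalent to $\psi_0\le4\sin^2\theta_0$. This admits initial angles up to about $81.9^\circ$.

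**Corollary 2** *Assume Eqs. (4) and (5), and suppose that*

$$\eta\lambda_1(1+\eta\Delta_k)\le2,\tag{7}$$

*which is automatic if $\Delta_k\le32$ or if $\eta\lambda_1\le1$.*

*1) If $\psi_0\le\psi_*$, then Eq. (6) holds as printed.*

*2) For every $\psi_0$, Eq. (6) holds with $r$ replaced by*

$$\widetilde r=\frac{4\sin^2\theta_0}{\psi_0}\,r\ \ge\ \frac{4r}{1+\psi_0}.$$

Eq. (7) repairs a defect of scaling. The iteration does not change when $A$, $\varepsilon_t$ and $1/\eta$ are multiplied by a common factor, but the middle condition in Eq. (5) does. If $\lambda_1^2$ was intended there in place of $\lambda_1$, then $\eta\lambda_1<1/16$ and Eq. (7) always holds. The corollary covers that reading too, since its proof uses the middle condition only to obtain Eq. (7).

### 4.2. Refined analysis: the exact range of validity

Neither restriction in Corollary 2 is an artifact of the proof.

**Proposition 3** *Fix $\Delta>0$ and $\psi>0$, and consider all instances of Eq. (1) with $\Delta_k=\Delta$ and $\psi_0=\psi$ that satisfy Eqs. (4) and (5).*

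*1) If all of them satisfy Eq. (6) with $r$ replaced by $\alpha r$, for a constant $\alpha>0$, then $\alpha\le4\sin^2\theta_0/\psi_0$. In particular, if $\psi>\psi_*$, one of them violates Eq. (6).*

*2) If $\Delta>32$, one of them violates Eq. (6).*

Together with Corollary 2, this shows that **the CXL statement is true for a given pair $(\Delta_k,\psi_0)$ if and only if $\Delta_k\le32$ and $\psi_0\le\psi_*$.**

For a concrete failure, take $A=\operatorname{diag}(1,0)$, $\eta=1/20$, $\beta=1/2$, $\psi_0=20$ and no noise. Eqs. (4) and (5) hold with $\gamma=\frac12\cos\theta_0$ and a small enough $\rho$, and $r=1/42$. By Eq. (12) in Appendix C, each step lowers the potential by at most $0.1$, so $\psi_{43}\ge15.7$. Eq. (6) would give $\psi_{43}\le20(e^{-1}+1/4)<12.4$.

## 5. Conclusion

One step of NRGD lowers the potential by at least a quadratic form in the iterate, up to an error controlled by the noise. This estimate proves the main theorem of Chen et al. (2023) for every eigengap and initial angle at which it holds, and it removes the dependence of the step size on the gap. For distant initial points, the iteration count acquires a factor of order $1+\psi_0$, which is logarithmic in $1/\cos\theta_0$. We have not re-derived the sample complexity bounds that Chen et al. (2023) build on their theorem. Revisiting them with the corrected rate and the larger step size is a natural next step.

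## Appendix A. Proof of Theorem 1

Assume inductively that $\psi_t\le\psi_0$, that is, $\theta_t\le\theta_0$. Write

$$w=w_t,\qquad m=w^\top Gw\ge0,\qquad\xi=\eta P_t\varepsilon_t,\qquad z=\frac{\beta\kappa}{16}\sin^2\theta_0\le\frac1{16}.$$

Then $\xi\perp w$, and Eq. (3) gives $\|\xi\|\tan\theta_t\le z$ and $\|\xi\|^2\le z$. Since $\eta P_tAw=-P_tGw=mw-Gw$, the update is

$$w'_{t+1}=(1+m)w-(Gw-\xi).$$

Using $w^\top(Gw-\xi)=m$ and $\|Gw\|\le2\sin\theta_t$, we get

$$\|w'_{t+1}\|^2=1-m^2+\|Gw-\xi\|^2\le1-m^2+\|Gw\|^2+5z.\tag{8}$$

Let $u$ be the unit vector in the leading eigenspace with $u^\top w=\cos\theta_t$. Then $Gu=0$ and $|u^\top\xi|=|(P_tu)^\top\xi|\le\|\xi\|\sin\theta_t\le z\cos\theta_t$. Hence

$$\|U_k^\top w'_{t+1}\|\ge u^\top w'_{t+1}\ge(1+m-z)\cos\theta_t\ge(1+m)(1-z)\cos\theta_t.\tag{9}$$

Now $\psi_{t+1}=\log\|w'_{t+1}\|^2-2\log\|U_k^\top w'_{t+1}\|$. Insert Eqs. (8) and (9), and use $\log(1+x)\le x$, $\ 2\log(1+m)\ge2m-m^2$ and $-2\log(1-z)\le3z$:

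$$\begin{aligned}\psi_{t+1}-\psi_t&\le\big(\|Gw\|^2-m^2+5z\big)-\big(2m-m^2\big)+3z\\&=-\sum_{i>k}g_i(2-g_i)(u_i^\top w)^2+8z\\&\le-\kappa\sin^2\theta_t+\frac\beta2\,\kappa\sin^2\theta_0.\end{aligned}\tag{10}$$

Since $1-e^{-x}$ is concave and vanishes at $0$, Eq. (2) gives $\sin^2\theta_t\ge(\psi_t/\psi_0)\sin^2\theta_0$. It also gives $0<R\le1$. Thus Eq. (10) implies

$$\psi_{t+1}\le(1-R)\psi_t+R\,\frac\beta2\psi_0<\psi_0,\tag{11}$$

which closes the induction. Subtracting $\beta\psi_0/2$ from both sides of the first inequality in Eq. (11) and iterating yields $\psi_t-\beta\psi_0/2\le(1-R)^t\psi_0$. ∎

## Appendix B. Proof of Corollary 2

Put $D=\eta\Delta_k$. The middle condition in Eq. (5) says that $\eta\lambda_1(1+D)<\Delta_k/16$, so Eq. (7) holds if $\Delta_k\le32$. It also holds if $\eta\lambda_1\le1$, because $D\le\eta\lambda_1$.

By Eq. (7), $D\le g_i\le2/(1+D)$ for $i>k$. This forces $D\le1$, and then $2/(1+D)\le2-D$. So $g_i\in[D,2-D]$ for $i>k$. Hence the step size is admissible in Theorem 1, and

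$$\kappa\ge D(2-D)\ge\frac{2D}{1+D}=4r.$$

The first condition in Eq. (5) gives $0<\gamma\rho-2\eta\rho^2<\gamma\rho$. The last entry of the minimum is positive and $1+\psi_0\ge1$, so $\beta\Delta_k/(8\rho^2(1+D))>1/(\gamma\rho)$. Therefore

$$\eta\rho<\frac{\beta\gamma D}{8(1+D)}=\frac{\beta\gamma r}{4}\le\frac{\beta\kappa}{16}\cos\theta_0.$$

With Eq. (4), this gives Eq. (3). Theorem 1 now applies with $1\ge R\ge\widetilde r$, which proves part 2. The lower bound on $\widetilde r$ comes from Eq. (2). If $\psi_0\le\psi_*$, then $\widetilde r\ge r$, and part 1 follows. ∎

## Appendix C. Proof of Proposition 3

Take $\gamma=\frac12\cos\theta_0$. As $\rho\to0$ with the other parameters fixed, the first and last entries of the minimum in Eq. (5) tend to $+\infty$. So whenever $\eta\lambda_1(1+\eta\Delta)<\Delta/16$, Eq. (5) can be met for any given $\beta\in(0,1)$ by taking $\rho$ small.

**Part 1.** Let $A=\operatorname{diag}(\Delta,0)$ and $\varepsilon_t=0$, with $\eta$ small. Before normalization, a step multiplies the first coordinate by $1+\eta\Delta\sin^2\theta_t$. Since $\|w'_{t+1}\|\ge1$,

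$$\psi_{t+1}\ge\psi_t-2\eta\Delta\sin^2\theta_t.\tag{12}$$

Suppose that Eq. (6) always holds with $\alpha r$ in place of $r$. Then $\theta_t\le\theta_0$ for all $t$. The trajectory does not depend on $\beta$ or $\rho$, so we may let $\beta\to0$ and obtain

$$\psi_0-2(t+1)\eta\Delta\sin^2\theta_0\le\psi_{t+1}\le(1-\alpha r)^t\psi_0.$$

For fixed $t$, we have $(1-(1-\alpha r)^t)/(\eta\Delta)\to\alpha t/2$ as $\eta\to0$. Hence $\alpha t\psi_0\le4(t+1)\sin^2\theta_0$. Letting $t\to\infty$ gives $\alpha\le4\sin^2\theta_0/\psi_0$. This bound is less than $1$ when $\psi_0>\psi_*$.

**Part 2.** Choose $L$ with $2<L<\Delta/16$. Then choose $\lambda>\Delta$ so large that $L(1+L\Delta/\lambda)<\Delta/16$. Set

$$A=\operatorname{diag}(\lambda,\lambda-\Delta,0),\qquad\eta=L/\lambda,\qquad w_0=(\cos\theta_0,0,\sin\theta_0)^\top.$$

Put $\delta=(L-2)/(4L)$. Pick $\beta\in(0,1)$ with $\beta\psi_0\le\delta$, and then $\rho$ so that Eq. (5) holds. Let $\varepsilon_t=0$ if $\theta_t>0$, and $\varepsilon_t=(0,0,\rho\sin\theta_0)^\top$ if $\theta_t=0$. Then Eq. (4) holds, the second coordinate of the iterates stays zero, and no two consecutive angles vanish.

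When $\theta_t>0$, the update multiplies the first coordinate by $1+L\sin^2\theta_t$ and the third by $1+L\sin^2\theta_t-L$ before normalization. So if $0<\sin^2\theta_t\le\delta$, then

$$\frac{\tan\theta_{t+1}}{\tan\theta_t}=\left|\frac{L}{1+L\sin^2\theta_t}-1\right|\ge\frac{3L-2}{L+2}>1.$$

Eq. (6) would give $\sin^2\theta_t\le\psi_t\le\delta$ for all large $t$. Starting from one such $t$ with $\theta_t>0$, the tangent would then grow geometrically forever. This contradicts $\sin^2\theta_t\le\delta<1$. ∎
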